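# Curvature Sets the Price of Communication: Nearly Tight Generalization Bounds for Federated SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case margin generalization error of Federated Support Vector Machines (FSVM) with $K$ clients, $n$ samples per client and $R$ rounds. Sefidgaran, Chor, Zaidi and Wan (2024) bound it for local updates with Lipschitz constant $q$ and curvature $\alpha$. For $q=1$, their bound is of order $\sqrt{R}/(K\sqrt n)$ and does not involve $\alpha$. We determine how far it can be improved. Our upper and lower bounds agree, for small margins and $R\le K$, up to a factor $K^{o(1)}$ and powers of $\log n$. For $q=1$ and large $n$, the error is first independent of $R$, then grows like $R^{3/2}$, and reaches the known bound only when $R$ is of order $K/\alpha$. In the first phase, the known bound is too large by a factor $\sqrt R$ for arbitrary clients and $\sqrt{KR}$ for identically distributed ones. The upper bound follows from a margin inequality based on second-order stability. The lower bound rests on a recursive rounding scheme, which produces a stable linear classifier that overfits while leaving no point inside the margin.

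## 1. Introduction

In Federated Learning (FL), $K$ clients train on their own data, and a server averages their models at the end of each of $R$ rounds. Frequent averaging usually helps optimization. Its effect on generalization is less clear.

Sefidgaran, Chor, Zaidi and Wan (2024), hereafter SCZW, study this effect for linear classifiers with features of norm at most $B$ and margin $\theta$. They assume that a round of local training is $q$-Lipschitz in its initialization, that it has a linearization with quadratic error governed by a constant $\alpha$, and that $K$ is large. Up to logarithms, their Theorem 4.1 bounds the expected margin generalization error, for $q\le1$, by
$$G=\frac{B}{\theta K}\sqrt{\frac Hn},\qquad H=\sum_{t=0}^{R-1}q^t. \tag{1}$$
The growth of this bound with $R$ is the theoretical basis of their advice to communicate less often. An upper bound cannot show that the error itself grows, however. Nor does (1) reveal whether $\alpha$ matters.

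The case $R=1$ of (1) is due to Sefidgaran et al. (2022), and was refined for heterogeneous data by Kavian et al. (2025). Barnes et al. (2022) and Wang et al. (2025) obtain gains from averaging for structured losses. Kavian et al. (2026) treat next-token prediction on Markovian streams. They average per-round bounds, which corresponds to an extra factor $\sqrt{H/R}$ in (1), and again find $\sqrt R$ growth at $q=1$. Matching margin bounds are known for centralized learning (Grønlund et al., 2020; Larsen and Schalburg, 2025). We know of no published counterpart for multi-round FSVM.

**Contributions.** Suppose that the clients form groups of size $\kappa$ sharing a data distribution. Thus $\kappa=1$ imposes nothing and $\kappa=K$ is the homogeneous case.

- We show that (1) can be multiplied by
$$\frac1{\sqrt{\kappa R}}+\sqrt{\frac HR}\,\min\Big\{1,\frac{1+\alpha H}{K}\Big\}+G, \tag{2}$$
up to logarithms and an additive $3/n$, with no assumption that $K$ is large (Theorem 4.1).
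- We show that each term of (2) is necessary, the middle one up to a factor $K^{o(1)}$ (Theorem 4.2). For small margins, this determines the worst-case error jointly in $n,K,R,q,\alpha$ and $\kappa$ (Corollary 4.3).
- Both results come from statements about general linear classifiers. First-order stability alone permits a large margin error (Theorem 3.2). Small mixed second differences reduce its leading term by up to the square root of the number of data blocks (Theorem 3.1).

**Notations.** We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean for vectors and spectral for matrices, $\nabla$ denotes the Jacobian, and $e_v$ is a standard basis vector. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. Formal problem setup

**Datasets.** A sample is $z=(x,y)\in\mathbb R^d\times\{\pm1\}$ with $\|x\|\le B$. Let $K,R\ge2$, let $\kappa$ divide $K$, and let $m=n/R$ be an integer. In round $r$, client $k$ uses a *block* $S_k^{(r)}\sim\mu_k^{\otimes m}$. All blocks are independent, and $\mu_k$ is constant within each group of $\kappa$ clients.

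**Overall algorithm.** Starting from $\overline W^{(0)}=0$, the clients and the server compute
$$W_k^{(r)}=\mathcal A_{k,r}\big(S_k^{(r)},\overline W^{(r-1)}\big),\qquad \overline W^{(r)}=\frac1K\sum_{k}W_k^{(r)}.$$
Each $\mathcal A_{k,r}$ is measurable, and $\mathcal A_{k,r}(s,\cdot)$ maps the unit ball into itself. Fix $q\in[1/2,1]$ and $\alpha\in[0,\infty]$.

- **Assumption 1:** Every map $\mathcal A_{k,r}(s,\cdot)$ is $q$-Lipschitz.
- **Assumption 2:** Its Jacobian is $2\alpha$-Lipschitz. For $\alpha=\infty$, nothing is required.

These are the first two assumptions of SCZW (see Appendix A). We call $\alpha$ the *curvature*. Randomized algorithms are covered by conditioning on their seed.

**Generalization error.** Let $\ell_\gamma(z,w)=\mathbf 1\{y\langle x,w\rangle\le\gamma\}$. For a block $s$ drawn from $\mu$, put
$$\operatorname{gen}_\theta(s,w)=\mathbb E_{Z\sim\mu}\ell_0(Z,w)-\frac1m\sum_{z\in s}\ell_\theta(z,w).$$
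For a collection of blocks, $\operatorname{gen}_\theta$ is the average over the blocks. We study
$$\mathfrak G=\sup\ \mathbb E\operatorname{gen}_\theta\big(\mathbf S,\overline W^{(R)}\big),$$
where $\mathbf S$ collects all $KR$ blocks. The supremum is over the dimension, the distributions and the algorithms just described.

**Derived parameters.** With $G$ and $H$ as in (1), define
$$D=\Big(\frac{B}{K\theta}\Big)^2,\qquad \varepsilon=\min\Big\{1,\frac{1+\alpha H}K\Big\},\qquad h=\max\{1,\lfloor H/2\rfloor\}.$$
Then $G=\sqrt{DH/n}$, and
$$q^H\ge\tfrac14,\qquad H/4\le h\le H,\qquad 2h\le R. \tag{3}$$
For $q<1$, the first inequality follows from $H\le1/(1-q)$ and $q\ge1/2$.

## 3. Generalization bounds for block-stable linear classifiers

In this section, $S=(S_1,\dots,S_N)$ consists of independent blocks with the same law $\mu^{\otimes m}$, and $F(S)\in\mathbb R^d$ is a bounded weight vector.

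### 3.1. A second-order stability bound

For $I\subseteq[N]$, let $S^I$ be $S$ with the blocks in $I$ taken from an independent copy $S'$.

**Theorem 3.1.** *Suppose that, for all $j$ and all $i\ne j$,*
$$\mathbb E\|F(S)-F(S^{\{j\}})\|^2\le\frac{\theta^2}{B^2}D_1,$$
$$\mathbb E\|F(S)-F(S^{\{i\}})-F(S^{\{j\}})+F(S^{\{i,j\}})\|^2\le\frac{\theta^2}{B^2}D_2.$$
*Let $\delta\in(0,1)$, $L=\lceil\log_2N\rceil$ and $\mathcal I=(L+1)(2D_1+LND_2)\log(1/\delta)$. Then*
$$\mathbb E\operatorname{gen}_\theta(S,F(S))\le3\sqrt{\frac{\mathcal I}{Nm}}+\frac{2\mathcal I}m+3\delta.$$

Compressing one block while holding the others fixed, as SCZW do, gives the rate $\sqrt{D_1/m}$. Up to logarithms, the leading term above is $\sqrt{(D_1/N+D_2)/m}$.

**Proof outline:** We keep one block fixed, resample the others at random times, and average the loss along this path. The variances of these $N$ averages sum to at most $3/4$. The effect of the fixed block on the *entire* path can nevertheless be described with $\mathcal I$ nats. A variance-sensitive change of measure combines the two facts. The proof is in Appendix C.1.

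The argument borrows Gaussian perturbation of margins (Langford and Shawe-Taylor, 2002), a Bernstein-type PAC-Bayes step (Seldin et al., 2012) and the dyadic representation used in private counting (Dwork et al., 2010). The variance computation is related to the Shapley attribution of variance (Owen, 2014). Second differences appear in stability analyses by Maurer (2017) and Lei (2025).

### 3.2. A stable classifier that overfits

**Theorem 3.2.** *Let $N\ge2$, $\Lambda=2^{27\lceil\sqrt{\log_2N}\rceil}$, $\Lambda\le D_0\le m$ and $\beta=\theta\sqrt{D_0}/B$. There exist a finitely supported $\mu$, a map $F$ and a set $\mathcal T$ of datasets, the last two depending on a random seed, such that:*

1. *For every dataset $s$ and every $(x,y)$ in the support of $\mu$, $\|F(s)\|\le\beta\sqrt N$ and $|\langle x,F(s)\rangle|\ge2\theta$.*
2. *If $s,s'\in\mathcal T$ differ in $t$ blocks, then $\|F(s)-F(s')\|\le\beta\sqrt t$.*
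3. *Over the data and the seed,*
$$\mathbb P(S\notin\mathcal T)\le e^{-D_0/\Lambda},\qquad \mathbb E\operatorname{gen}_\theta(S,F(S))\ge\frac1\Lambda\sqrt{\frac{D_0}m}.$$

Since $\Lambda=N^{o(1)}$, first-order stability alone yields no polynomial gain in $N$. The difficulty lies in the second half of property 1. Population mass with margin in $(0,\theta]$ counts *against* $\operatorname{gen}_\theta$, and easily outweighs the gain from overfitting. Predictions must therefore jump across the margin, although the weights move little.

**Proof outline:** Points are the leaves of a forest, and every node carries a switch in $[0,1]$. A leaf is classified as positive when all switches on its path equal one. Switches below the roots vary continuously with the data. Whenever one is in transition, some ancestor is fully off, which hides the transition. Only the roots jump.

Each node sets its children's switches jointly, by correlated sampling. Squared Hellinger distance is subadditive over products, so each level increases the total mean-square sensitivity by only a constant factor. Taking about $\sqrt{\log N}$ levels gives $\Lambda$. The proof is in Appendix C.2.

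A single level adapts the idea behind spherical cubes (Kindler et al., 2008) and the rounding of Barak et al. (2008), using an exponential race as in Li and El Gamal (2018). Our contribution is the recursion and its realization by a linear classifier.

## 4. Federated Support Vector Machines

Multiplying $G$ by the three terms of (2) gives
$$\Gamma_1=\frac G{\sqrt{\kappa R}},\qquad \Gamma_2=\varepsilon G\sqrt{\frac HR},\qquad \Gamma_3=G^2,\qquad \Gamma=\Gamma_1+\Gamma_2+\Gamma_3.$$

**Theorem 4.1.** *For all parameters allowed in Section 2,*
$$\mathfrak G\le C(\log K)^2(\log n)\,\Gamma+3/n.$$

Whenever $G\le1$, we have $\Gamma\le3G$, even for $\alpha=\infty$. Hence the rate (1) needs neither smoothness nor a large $K$.

**Theorem 4.2.** *Suppose that $\alpha\ge4$, $H\le K$ and $D\le m$.*

**(i)** *If $D\ge C\log n$, then $\mathfrak G\ge c(\Gamma_1+\Gamma_3)$.*

**(ii)** *If $\varepsilon^2D\ge e^{C\sqrt{\log K}}\log n$, then $\mathfrak G\ge e^{-C\sqrt{\log K}}\,\Gamma_2$. This is attained with identically distributed clients.*

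**Corollary 4.3.** *Suppose that $\alpha\ge4$, $H\le K$ and $\max\{\kappa H,C\log n\}\le D\le m$. Then*
$$\frac{\Gamma}{e^{C\sqrt{\log K}}\sqrt{\log n}}\le\mathfrak G\le C(\log K)^2(\log n)\,\Gamma.$$
*If the large-$K$ assumption of SCZW also holds, then*
$$c\Big(\frac G{\sqrt{\kappa R}}+G^2\Big)\le\mathfrak G\le C(\log K)^2(\log n)\Big(\frac G{\sqrt{\kappa R}}+G^2\Big).$$

**Proof outline:** Changing a block moves the final model by $O(1/K)$, while the mixed effect of two blocks is $O(\varepsilon/K)$. Theorem 3.1 then gives Theorem 4.1. Local voting attains $\Gamma_1$, and local memorization attains $\Gamma_3$. For $\Gamma_2$, the clients spend $h$ rounds writing their data into the model. They spend another $h$ rounds decoding the classifier of Theorem 3.2, so that each round carries a fraction $1/h$ of the decoder's curvature. The proofs are in Appendices C.3–C.5.

## 5. On the number of communication rounds

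Take $q=1$ in Corollary 4.3, and let $n\ge\kappa R^2D$, so that $\Gamma_3\le\Gamma_1$. Up to the factors stated there, the worst-case error has three phases.

| Number of rounds | $\mathfrak G$ in units of $B/(\theta K\sqrt n)$ |
|---|---|
| $R\le\big(K/(\alpha\sqrt\kappa)\big)^{2/3}$ | $1/\sqrt\kappa$ |
| $\big(K/(\alpha\sqrt\kappa)\big)^{2/3}\le R\le K/\alpha$ | $\alpha R^{3/2}/K$ |
| $K/\alpha\le R\le K$ | $\sqrt R$ |

In these units, (1) equals $\sqrt R$ throughout. Communication therefore does increase the worst-case error, but only beyond a threshold. At constant curvature, the threshold is about $K^{1/3}$ rounds for homogeneous clients and $K^{2/3}$ for arbitrary ones. In this parameter range, the large-$K$ assumption of SCZW confines the system, up to constants, to the first phase.

Curvature matters already for two rounds. With homogeneous clients, the rate is then
$$\frac B{\theta\sqrt n}\Big(K^{-3/2}+\frac{\min\{\alpha,K\}}{K^2}\Big),$$
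so every exponent of $K$ between $-3/2$ and $-1$ occurs.

# Appendices

Appendix A compares our assumptions with those of SCZW. Appendix B states what remains open. Appendix C proves the results in order of appearance, with the auxiliary lemmas last.

## A. Assumptions for the FSVM bounds

The second assumption of SCZW says that a local update $\mathcal A$ satisfies
$$\|\mathcal A(w+v)-\mathcal A(w)-\nabla\mathcal A(w)v\|\le\alpha\|v\|^2\qquad\text{for }\|v\|\le1/K.$$
Our Assumption 2 implies this by Taylor's formula. Conversely, this inequality makes both functions $\alpha\|w\|^2\pm\langle u,\mathcal A(w)\rangle$ locally convex, hence convex, for every unit vector $u$. The gradient of $\langle u,\mathcal A\rangle$ is then $2\alpha$-Lipschitz, which is Assumption 2.

Each of the two alternatives in their large-$K$ assumption implies that, for some $p\ge q^2$,
$$K^2\ge\frac{6\alpha B}\theta\sum_{i=0}^{r-1}q^{r-1-i}p^i\qquad\text{for all }r\in[R-1].$$
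By (3), the sum at $r=h$ is at least $hq^{2h}\ge H/64$. Their assumption therefore implies
$$\varepsilon\le\frac1K+\frac{11}{\sqrt D}. \tag{4}$$

## B. Further discussions and future works

**Local algorithms.** The upper bound covers every SGD scheme satisfying Assumptions 1 and 2. The lower bounds use specially designed updates in high dimension. They rule out a better theorem under these assumptions, but do not show that hinge-loss SGD attains the worst case. Also, for a fixed SGD recipe, $q$ and $\alpha$ themselves vary with $R$.

**Remaining ranges.** We do not prove tightness for $\alpha<4$ or $H>K$, nor that $\Gamma_2$ is necessary when $\varepsilon^2D$ is small. Whether $e^{C\sqrt{\log K}}$ can be replaced by a power of $\log K$ is also open.

## C. Proofs

### C.1. Proof of Theorem 3.1

Replacing $x$ by $x/B$ and $F$ by $BF/\theta$, we may assume $B=\theta=1$.

Let $T=2^L$, and let $U_1,\dots,U_N$ be independent and uniform on $[T]$. Fix $j$. For $0\le t<T$, put
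$$W_t=F\big(S^{\{i\ne j:\,U_i\le t\}}\big),\qquad \bar\ell_\gamma(z)=\frac1T\sum_{t=0}^{T-1}\ell_\gamma(z,W_t).$$
Let $\mathcal B=(S_i,S_i',U_i)_{i\ne j}$, which is independent of $S_j$. Write $P$ for integration under $\mu$ and $\hat P$ for the average over $S_j$. Each pair $(S_j,W_t)$ has the law of $(S_j,F(S))$, so
$$g_j:=\mathbb E\operatorname{gen}_1(S_j,F(S))=\mathbb E\big[P\bar\ell_0-\hat P\bar\ell_1\big].$$

**Bounding the variances.** Let $\ell^\circ(z)=\mathbb E[\bar\ell_0(z)\mid\mathcal B]$ and $v_j=\mathbb E\,P(\bar\ell_0-\ell^\circ)^2$.

For fixed $z$, take the Hoeffding decomposition $\ell_0(z,F(S))=\sum_{A\subseteq[N]}f_A(S_A)$, where $f_A$ has mean zero in each of its arguments. Subtracting $\ell^\circ$ removes exactly the terms with $j\notin A$. Given the $U_i$, the terms $f_A$ at time $t$ and $f_{A'}$ at time $t'$ are orthogonal, unless $A=A'$ and no block of $A\setminus\{j\}$ is replaced between these times. Hence
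$$\mathbb E\big(\bar\ell_0(z)-\ell^\circ(z)\big)^2=\sum_{A\ni j}\mathbb Ef_A^2\cdot\frac1{T^2}\sum_{t,t'}\Big(1-\frac{|t-t'|}T\Big)^{|A|-1}.$$
The last factor is at most $1/T+2\int_0^1(1-u)^{|A|-1}du\le3/|A|$. Also, $\sum_{A\ne\emptyset}\mathbb Ef_A^2\le1/4$, since it is the variance of an indicator. Summing over $j$ and integrating over $z$ gives
$$\sum_{j=1}^Nv_j\le\tfrac34. \tag{5}$$

**Compressing the path.** For $t\ge1$, obtain $t^-$ from $t$ by clearing its lowest nonzero binary digit. Put $V_0=W_0$, $V_t=W_t-W_{t^-}$ and $V=(V_t)_{t<T}$. Each $W_t$ is a sum of at most $L+1$ components of $V$. Thus
$$y\langle x,W_t\rangle=\langle\phi_t(z),V\rangle$$
for deterministic maps $\phi_t$ with $\|\phi_t(z)\|^2\le L+1$.

Let $V'$ be computed with $S'_j$ in place of $S_j$. Then $\mathbb E\|V_0-V_0'\|^2\le D_1$. For $t\ge1$, the vector $V_t-V'_t$ is the change in $F(\cdot,S_j)-F(\cdot,S_j')$ caused by resampling the blocks $i\ne j$ with $t^-<U_i\le t$.

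The inequality of Efron and Stein (1981), applied coordinatewise, bounds the mean-square effect of resampling several independent variables by the sum of their individual mean-square effects. So $\mathbb E\|V_t-V_t'\|^2\le ND_2(t-t^-)/T$. Since $\sum_{t\ge1}(t-t^-)=LT/2$,
$$\mathbb E\|V-\mathbb E[V\mid\mathcal B]\|^2=\tfrac12\mathbb E\|V-V'\|^2\le\tfrac14(2D_1+LND_2).$$

Let $\tilde V$ be $V$ plus independent $\mathcal N(0,\sigma^2\mathrm{Id})$ noise, where $\sigma^{-2}=8(L+1)\log(1/\delta)$. Comparison with the Gaussian centered at $\mathbb E[V\mid\mathcal B]$ bounds the mutual information:
$$I(S_j;\tilde V\mid\mathcal B)\le\frac{\mathbb E\|V-\mathbb E[V\mid\mathcal B]\|^2}{2\sigma^2}\le\mathcal I. \tag{6}$$
Define $\tilde\ell(z)=\frac1T\sum_t\mathbf 1\{\langle\phi_t(z),\tilde V\rangle\le1/2\}$. For every $z$ and $V$, the Gaussian tail bound gives
$$\mathbb E_{\rm noise}\big(\bar\ell_0(z)-\tilde\ell(z)\big)_+\le\delta,\qquad \mathbb E_{\rm noise}\big(\tilde\ell(z)-\bar\ell_1(z)\big)_+\le\delta. \tag{7}$$

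**Changing the measure.** The function $f=\tilde\ell-\ell^\circ$ takes values in $[-1,1]$ and is determined by $(\tilde V,\mathcal B)$. Let $0<\lambda\le1/2$. For a fixed such function, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ implies
$$\mathbb E_{S_j}\exp\big(\lambda m(P-\hat P)f-\lambda^2mPf^2\big)\le1.$$
Apply the Donsker–Varadhan inequality conditionally on $\mathcal B$. By (6) and $\mathbb E(P-\hat P)\ell^\circ=0$,
$$\mathbb E(P-\hat P)\tilde\ell\le\lambda\,\mathbb EPf^2+\frac{\mathcal I}{\lambda m}.$$

Put $\eta=\mathbb EP(\tilde\ell-\bar\ell_0)$. By (7), $\eta\ge-\delta$ and $\mathbb EP|\tilde\ell-\bar\ell_0|\le\eta+2\delta$. Hence $\mathbb EPf^2\le2(\eta+2\delta)+2v_j$. Using (7) again,
$$g_j\le-\eta+\mathbb E(P-\hat P)\tilde\ell+\delta\le-(1-2\lambda)\eta+(1+4\lambda)\delta+2\lambda v_j+\frac{\mathcal I}{\lambda m}.$$
The first two terms on the right total at most $3\delta$. Averaging over $j$ and using (5),
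$$\mathbb E\operatorname{gen}_1(S,F(S))\le\frac{3\lambda}{2N}+\frac{\mathcal I}{\lambda m}+3\delta.$$
Take $\lambda=\min\{1/2,\sqrt{N\mathcal I/m}\}$, or let $\lambda\downarrow0$ if $\mathcal I=0$. ∎

### C.2. Proof of Theorem 3.2

The following lemma, proved in Appendix C.6, describes one node.

**Lemma C.1.** *For every $b\ge1$, there is a random map $p\in[0,1]^b\mapsto(z(p),\hat p(p))\in[0,1]^b\times[0,1]$ with these properties.*

*(a) If $\hat p(p)>0$, then $z(p)\in\{0,1\}^b$, and $z_i(p)=p_i$ whenever $p_i\in\{0,1\}$.*

*(b) For every $p$, $\mathbb P(\hat p(p)=1)\ge e^{-2}$.*

*(c) For all $p,p'$,*
$$\mathbb E\max\{\|z(p)-z(p')\|_\infty,|\hat p(p)-\hat p(p')|\}^2\le2^{11}\|p-p'\|^2.$$

**The distribution.** In this proof, put
$$L=\lceil\sqrt{\log_2N}\rceil,\quad b=2^L,\quad J=\lfloor D_0/\Lambda\rfloor,\quad M=Jb^L,\quad \nu=Nm/M.$$
Then $N\le b^L\le4^LN$, $J\ge D_0/(2\Lambda)$ and $\nu\ge1$.

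Take $J$ complete $b$-ary trees of height $L$. Together they have $M$ leaves and at most $2M$ nodes. Use one coordinate per node and an extra coordinate $0$. For a leaf $a$, let $\operatorname{path}(a)$ contain the $L+1$ nodes from $a$ to its root, and set
$$x_a=\frac B{\sqrt{L+2}}\Big(e_0+\sum_{v\in\operatorname{path}(a)}e_v\Big).$$
Under $\mu$, the leaf and the label are independent and uniform.

**The classifier.** Every node $v$ receives a *permission* $p_v$ and a *switch* $z_v$, computed from the leaves upward.

- At a leaf, $p_a=\min\{1,(2Y_a/\sqrt\nu)_+\}$, where $Y_a$ is the sum of all labels observed at $x_a$.
- An internal node $v$ applies its own independent copy of Lemma C.1 to its children's permissions. The output $z$ gives the children's switches, and $\hat p$ gives $p_v$. These copies form the seed.
- At a root, $z_v=\mathbf 1\{p_v>0\}$.

Define
$$F=\frac{2\theta\sqrt{L+2}}B\Big(e_0-2\sum_v(1-z_v)e_v\Big),$$
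so that $\langle x_a,F\rangle=2\theta\big(1-2\sum_{v\in\operatorname{path}(a)}(1-z_v)\big)$.

**Property 1.** If $p_v>0$, Lemma C.1(a) shows that each child of $v$ either has switch zero, or has switch one and positive permission. Each root satisfies the same alternative. Descending along a path therefore leaves two possibilities.

In the first, some switch is zero, and $\langle x_a,F\rangle\le-2\theta$. In the second, all switches are one and $p_a>0$. We then call $a$ *on*, and we have $\langle x_a,F\rangle=2\theta$ and $Y_a>0$. Finally,
$$\|F\|^2\le\frac{4\theta^2(L+2)(1+8M)}{B^2}\le\frac{36\theta^2(L+2)4^LJN}{B^2}\le\beta^2N.$$

**The generalization error.** The population risk is $1/2$, and no point lies inside the margin. Since $\mathbb EY_a=0$,
$$\mathbb E\operatorname{gen}_\theta(S,F(S))=\frac1{Nm}\sum_a\mathbb E\big[Y_a\mathbf 1\{a\text{ is on}\}\big].$$
The variables inside these expectations are nonnegative.

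The variable $Y_a$ is symmetric, with $\mathbb EY_a^2=\nu$ and $\mathbb EY_a^4\le\nu+3\nu^2\le4\nu^2$. The Paley–Zygmund inequality gives $\mathbb P(Y_a\ge\sqrt\nu/2)\ge1/16$, and on this event $p_a=1$.

Condition on the data and reveal the seed from the bottom up. By Lemma C.1(b), all $L$ ancestors of $a$ have permission one with probability at least $e^{-2L}$. If also $p_a=1$, part (a) shows that $a$ is on. Thus
$$\mathbb E\operatorname{gen}_\theta(S,F(S))\ge\frac{e^{-2L}}{32\sqrt\nu}\ge\frac{e^{-2L}}{32}\sqrt{\frac Jm}\ge\frac1\Lambda\sqrt{\frac{D_0}m}.$$

**The set $\mathcal T$.** For nonempty $I\subseteq[N]$, delete the blocks in $I$ and recompute with the same $\nu$ and the same seed. Call the results $p^I,z^I$. At a leaf, let $\delta_a=(p_a-p_a^I)^2$. At an internal node, let
$$\delta_v=\max\Big\{|p_v-p_v^I|,\ \max_{v'\text{ child of }v}|z_{v'}-z_{v'}^I|\Big\}^2.$$

Condition on all features, leaving the labels and the seed random. The deleted labels are independent signs, so
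$$\mathbb E\sum_a\delta_a\le4|I|m/\nu\le4^{L+1}J|I|.$$
By Lemma C.1(c), the expected sum grows by a factor of at most $2^{11}$ from each level to the next. At every level it is therefore at most $u|I|$, where $u=2^{13L+2}J$.

Within a level, the $\delta_v$ depend on disjoint sets of labels and seed variables. They are thus conditionally independent, and they lie in $[0,1]$. Using $e^t\le1+2t$ on $[0,1]$ and Markov's inequality, their sum exceeds $3u|I|$ with probability at most $e^{-u|I|}$.

Let $\mathcal T$ consist of the datasets for which this happens at no internal level and for no $I$. Then
$$\mathbb P(S\notin\mathcal T)\le L\sum_{t\ge1}N^te^{-ut}\le2LNe^{-u}\le e^{-2J}\le e^{-D_0/\Lambda},$$
where we used $N\le2^{L^2}$. This completes property 3.

**Property 2.** On $\mathcal T$, counting the roots separately,
$$\|z-z^I\|^2\le J+3Lbu|I|\le2^{15L+4}J|I|.$$
If $s,s'\in\mathcal T$ differ exactly on $I$, then $z^I(s)=z^I(s')$. The triangle inequality gives
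$$\|F(s)-F(s')\|^2\le\frac{\theta^2}{B^2}(L+2)2^{15L+10}J|I|\le\frac{\theta^2}{B^2}\Lambda J|I|\le\beta^2|I|.\qquad∎$$

### C.3. Proof of Theorem 4.1

**First and second differences.** Consider two distinct blocks, used in rounds $r\le r'$. Let $w_t^{ab}$ be the aggregate after round $t$, where $a,b\in\{0,1\}$ indicate whether the first and the second block are replaced. Local models lie in the unit ball, so Assumption 1 gives
$$\|w_t^{1b}-w_t^{0b}\|\le\tfrac2Kq^{t-r}\ \ (t\ge r),\qquad \|w_t^{a1}-w_t^{a0}\|\le\tfrac2Kq^{t-r'}\ \ (t\ge r'). \tag{8}$$

Let $\xi_t=w_t^{11}-w_t^{01}-w_t^{10}+w_t^{00}$. If $r=r'$, then $\xi_{r'}=0$. Otherwise, only the client holding the second block contributes to $\xi_{r'}$, and (8) gives $\|\xi_{r'}\|\le4q^{r'-r}/K^2$.

In each later round, all four trajectories undergo the same averaged map, which satisfies Assumptions 1 and 2. For finite $\alpha$, integrate its Jacobian along the segments $[w_t^{01},w_t^{11}]$ and $[w_t^{00},w_t^{10}]$, and subtract. By (8), corresponding points of these segments are at distance at most $2q^{t-r'}/K$. Therefore
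$$\|\xi_{t+1}\|\le q\|\xi_t\|+\frac{8\alpha}{K^2}q^{t-r}q^{t-r'}\qquad(t\ge r').$$
Iteration gives $\|\xi_R\|\le4q^{R-r}(1+2\alpha H/q)/K^2$. Also, (8) alone gives $\|\xi_R\|\le4q^{R-r}/K$. Hence, for every $\alpha\in[0,\infty]$,
$$\|\xi_R\|\le16\varepsilon q^{R-r}/K. \tag{9}$$

**Grouping the blocks.** Let $\tau=\lfloor\min\{\kappa H,\varepsilon^{-2}\}\rfloor$, so that $1\le\tau\le K^2$. List the $\kappa R$ blocks of each client group in order of rounds. Cut this list into consecutive runs whose lengths lie in $[\tau,2\tau)$.

Fix a run of length $N$, and let $\omega$ be the largest value of $q^{R-r}$ on it. Its rounds differ by at most $2H+1$. By (3), $\omega\le32q^{R-r}$ for every block of the run.

Condition on all blocks outside the run. By (8) and (9), Theorem 3.1 applies with $D_1=4\omega^2D$ and $D_2=256\omega^2\varepsilon^2D$. In particular, $ND_2\le512\omega^2D$. With $\delta=1/n$, the expected error on the run is at most
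$$C(\log K)^2(\log n)\,\omega\Big(\sqrt{\frac D{\tau m}}+\frac Dm\Big)+\frac3n.$$

Average over the runs with weights proportional to their lengths. The average of $\omega$ is at most $32H/R$. Since $1/\tau\le2/(\kappa H)+2\varepsilon^2$, the result follows from
$$\Gamma_1=\frac HR\sqrt{\frac D{\kappa Hm}},\qquad \Gamma_2=\frac HR\,\varepsilon\sqrt{\frac Dm},\qquad \Gamma_3=\frac HR\cdot\frac Dm. \tag{10}$$
∎

### C.4. Proof of Theorem 4.2

We use two lemmas, proved in Appendix C.7.

**Lemma C.2.** *There is a $1$-Lipschitz map $\Pi$ from $\mathbb R^d$ into the unit ball which is the identity on the ball of radius $1/2$ and whose Jacobian is $4$-Lipschitz.*

**Lemma C.3.** *Every $\beta$-Lipschitz map from a subset of $\{0,1\}^p\subset\mathbb R^p$ to a Euclidean space has a $2\beta$-Lipschitz extension to $\mathbb R^p$ whose Jacobian is $8\pi\beta$-Lipschitz.*

Every local update below has the form $\Pi\circ\Phi$, where $\Phi$ is $q$-Lipschitz and $\nabla\Phi$ is $\alpha$-Lipschitz. Its Jacobian then has Lipschitz constant at most $4+\alpha\le2\alpha$, so Assumptions 1 and 2 hold. We specify only $\Phi$. In the initial rounds for which nothing is specified, $\Phi=0$.

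#### Part (i)

Let $M_0=\lfloor D/10^4\rfloor\ge1$, $\gamma=3/\sqrt D$ and $N=Kh$. Give each client group its own set of $M$ points $x_a=B(e_0+e_a)/\sqrt2$. Its samples have a uniform point from this set and an independent uniform label.

Each block $j$ of the last $h$ rounds produces a vector $g_j$ with coordinates indexed by the points. It has at most $M_0$ nonzero entries, all belonging to its own group. We consider two rules.

- **Voting.** Take $M=M_0$. Let $g_j(a)$ be the sign of the block's label sum $Y_{j,a}$ at $a$, with ties decided by independent fair coins.
- **Memorization.** Take $M$ large. If $a$ occurs among the block's first $M_0$ samples, let $g_j(a)$ be its first label. Otherwise, let $g_j(a)=0$.

Under either rule, given all supports, the nonzero entries are independent uniform signs.

In the $i$-th of the last $h$ rounds, the client holding block $j$ uses
$$\Phi(w)=qw+\gamma q^{i-h}g_j+\mathbf 1\{i=h\}\frac\gamma{2K}e_0.$$
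Without $\Pi$, the final model would be $W^\star=\frac\gamma K\big(\frac12e_0+\sum_jg_j\big)$. Writing $T_a=\sum_jg_j(a)$, we have
$$\langle x_a,W^\star\rangle=\frac{3\theta}{\sqrt2}\Big(T_a+\frac12\Big),$$
whose absolute value exceeds $\theta$.

**The map $\Pi$ is rarely active.** If $X$ is a sum of $t\le N$ independent uniform signs, then
$$\mathbb Ee^{X^2/(4N)}\le\big(1-t/(2N)\big)^{-1/2}\le e^{t/(2N)}.$$
There are at most $NM_0$ nonzero entries in total. Multiply over the points, apply Markov's inequality, and take a union bound over the rounds. With probability at least $1-he^{-M_0}$, the partial sum of the $g_j$ has squared norm at most $8NM_0\le8K^2M_0$ after every round.

On this event, by induction over the rounds, every input to $\Pi$ has norm at most
$$4\gamma(\sqrt8+1)\sqrt{M_0}+\frac\gamma{2K}\le16\gamma\sqrt{M_0}\le\frac12.$$
The expected errors of $\overline W^{(R)}$ and $W^\star$ thus differ by at most $2he^{-M_0}$. This is at most $1/n$ when $D\ge C\log n$.

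**The error of $W^\star$.** Unused blocks contribute zero. Under voting, a used block contributes
$$\frac1{2m}\sum_a\mathbb E\big[Y_{j,a}\operatorname{sign}(T_a+\tfrac12)\big]=\frac{M_0}{2m}\,\mathbb E|Y_{j,a}|\;\mathbb P(T'\in\{-1,0\}),$$
where $T'$ is a sum of $\kappa h-1$ independent uniform signs. The last probability is a central binomial probability, and is at least $1/(2\sqrt{\kappa h})$.

With $\nu=m/M_0\ge1$, we have $\mathbb EY_{j,a}^2=\nu$ and $\mathbb EY_{j,a}^4\le4\nu^2$. Hölder's inequality gives $\mathbb E|Y_{j,a}|\ge\sqrt\nu/2$. A used block therefore contributes at least $\frac18\sqrt{M_0/(\kappa hm)}$.

Under memorization, all sampled points are distinct with probability tending to one as $M\to\infty$. In that case, $M_0$ samples of each used block are classified correctly, and the others have expected loss $1/2$. For large $M$, a used block thus contributes at least $M_0/(4m)$.

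A fraction $h/R$ of the blocks is used. By (3) and (10), the better rule gives $\mathfrak G\ge c(\Gamma_1+\Gamma_3)-1/n$. Since $\Gamma_3\ge D/n$ and $D\ge C\log n$, the last term is absorbed. ∎

#### Part (ii)

Let $c_0=10^{-7}$, $N=Kh\le K^2$ and $D_0=c_0^2\varepsilon^2D\le m$. In Theorem 3.2, these values give $\beta=c_0\varepsilon/K$ and $\Lambda\le e^{C\sqrt{\log K}}$. With a large enough constant, the hypothesis ensures that
$$D_0\ge\Lambda\log(4\Lambda n).$$
Give every client the distribution $\mu$ of that theorem. Since $(h/R)\sqrt{D_0/m}\ge1/n$, property 3 allows us to fix a seed for which
$$\frac hR\,\mathbb E\operatorname{gen}_\theta(S,F(S))-2\,\mathbb P(S\notin\mathcal T)\ge\frac h{2R\Lambda}\sqrt{\frac{D_0}m}\ge\frac{c_0}{8\Lambda}\Gamma_2. \tag{11}$$

Introduce a coordinate $(j,s)$ for every $j\in[N]$ and each of the finitely many possible block values $s$. Put $\operatorname{code}(S)=\sum_je_{j,S_j}$. By property 2, the map $\operatorname{code}(S)\mapsto F(S)$ is $\beta$-Lipschitz on the codes of $\mathcal T$. Let $\Psi$ be its extension from Lemma C.3.

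A model is now a pair $(\xi,\zeta)$, with $\xi$ in the code space and $\zeta$ in the weight space of $F$. Features are padded with zeros in the code coordinates. The last $2h$ rounds form two stages.

**Writing.** Let $S$ consist of the $N$ blocks of the first stage. In its $i$-th round, the client holding block $j$ uses
$$\Phi(\xi,\zeta)=q(\xi,\zeta)+\frac{q^{i-h}}{16}(e_{j,S_j},0).$$
Aggregates have norm at most $4\sqrt N/(16K)\le1/4$, and local models have norm at most $1/2$. So $\Pi$ is inactive, and the stage ends at $(\operatorname{code}(S)/(16K),0)$.

**Decoding.** Let $\rho=qh/(h+1)$. By (3), $\rho^h\ge1/(4e)\ge1/11$. In the $i$-th round of the second stage, every client uses
$$\Phi(\xi,\zeta)=\rho\big(\xi,\ \zeta+\psi_i(\xi)\big),\qquad \psi_i(\xi)=\frac{\rho^{i-1-h}}h\,\Psi\big(16K\rho^{1-i}\xi\big).$$
The Lipschitz constant of $\psi_i$ is at most $352K\beta/h\le1/h$. That of $\Phi$ is therefore at most $\rho(1+1/h)=q$. Since $\varepsilon K\le1+\alpha H\le8\alpha h$, the Lipschitz constant of $\nabla\Phi$ is at most
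$$\frac{11^2\cdot16^2\cdot8\pi K^2\beta}h\le\frac{10^6c_0\,\varepsilon K}h\le\alpha.$$

Suppose that $S\in\mathcal T$. By induction, the model after $i$ decoding rounds is
$$\Big(\frac{\rho^i}{16K}\operatorname{code}(S),\ \ \frac ih\,\rho^{i-h}F(S)\Big).$$
Indeed, this vector has norm at most $1/16+11\beta\sqrt N\le1/2$, so $\Pi$ remains inactive. At $i=h$, it has the same margins as $F(S)$.

Blocks outside the writing stage are independent of $F(S)$. By property 1, they contribute zero to its expected margin error. Since $\operatorname{gen}_\theta$ lies in $[-1,1]$, the expected error of $\overline W^{(R)}$ is at least the left side of (11). ∎

### C.5. Proof of Corollary 4.3

The first upper bound follows from Theorem 4.1, since $1/n\le\Gamma_3$. For the lower bound, Theorem 4.2(i) accounts for $\Gamma_1+\Gamma_3$, and part (ii) accounts for $\Gamma_2$ whenever it applies. If it does not apply, then $D\ge\kappa H$ gives
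$$(\Gamma_2/\Gamma_1)^2=\varepsilon^2\kappa H\le\varepsilon^2D\le e^{C\sqrt{\log K}}\log n,$$
and part (i) suffices.

Under the large-$K$ assumption, (4) and $\kappa H\le\min\{K^2,D\}$ give $\Gamma_2\le12\Gamma_1$. This proves the second statement. ∎

### C.6. Proof of Lemma C.1

Let $Q_p$ be the product distribution on $\{0,1\}^b$ whose $i$-th bit has mean $\sin^2(\pi p_i/2)$. Then
$$\sum_\sigma\Big(\sqrt{Q_p(\sigma)}-\sqrt{Q_{p'}(\sigma)}\Big)^2=2-2\prod_i\cos\frac{\pi(p_i-p'_i)}2\le\frac{\pi^2}4\|p-p'\|^2. \tag{12}$$

Draw independent unit exponential variables $(E_\sigma)_{\sigma\in\{0,1\}^b}$, shared by all $p$. Pattern $\sigma$ arrives at time $T_\sigma=E_\sigma/Q_p(\sigma)\in(0,\infty]$. The *winner* is a pattern arriving at $T_*=\min_\sigma T_\sigma$. Define the lags
$$\lambda_\sigma=\min\{2,\log(T_\sigma/T_*)\},$$
and let $\lambda_{(2)}$ be the second smallest. Set
$$z_i=\max_{\sigma:\,\sigma_i=1}(1-\lambda_\sigma)_+,\qquad \hat p=(\lambda_{(2)}-1)_+.$$

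**(a)** If $\hat p>0$, every lag except the winner's exceeds one, so $z$ equals the winner. The winner has positive $Q_p$-probability, and hence agrees with $p$ wherever $p_i\in\{0,1\}$.

**(b)** Write $Q=Q_p(\sigma)$. Pattern $\sigma$ wins with every other lag equal to two with probability $Q/(Q+e^2(1-Q))\ge e^{-2}Q$. Sum over these disjoint events.

**(c)** Use primes for quantities computed from $p'$. Let $\mathcal C$ contain the patterns with $\lambda_\sigma<2$ or $\lambda'_\sigma<2$. Since $\mathbb P(\lambda_\sigma<2)=Q/(Q+e^{-2}(1-Q))$,
$$\mathbb P(\sigma\in\mathcal C)\le e^2(Q+Q').$$

Let $\Delta=\max_{\sigma\in\mathcal C}|\log(Q/Q')|\in[0,\infty]$. Both winners lie in $\mathcal C$, so $|\log(T_*/T_*')|\le\Delta$. Outside $\mathcal C$, both lags equal two. Consequently,
$$\|\lambda-\lambda'\|_\infty\le2\min\{1,\Delta\}.$$

For $0\le t\le1$, we have $\min\{1,-2\log t\}\le3(1-t)$. Taking $t^2=\min\{Q,Q'\}/\max\{Q,Q'\}$ gives, whenever $Q+Q'>0$,
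$$(Q+Q')\min\{1,\log^2(Q/Q')\}\le18\big(\sqrt Q-\sqrt{Q'}\big)^2.$$
Bound the maximum over $\mathcal C$ by a sum and use (12). This gives
$$\mathbb E\|\lambda-\lambda'\|_\infty^2\le18e^2\pi^2\|p-p'\|^2\le2^{11}\|p-p'\|^2.$$
Finally, $\hat p$ and each $z_i$ are $1$-Lipschitz functions of $\lambda$ in the maximum norm. ∎

### C.7. Proofs of Lemmas C.2 and C.3

**Lemma C.2.** Let $\varphi(0)=0$ and $\varphi'(t)=\min\{1,(3/2-t)_+\}$. Then $\varphi(t)=t$ for $t\le1/2$, and $\varphi\le1$. With $t=\|w\|$ and $g(t)=\varphi(t)/t$, put $\Pi(w)=g(t)w$ and $\Pi(0)=0$. If $P_w$ denotes the orthogonal projection onto the line through $w$, then
$$\nabla\Pi(w)=g(t)(\mathrm{Id}-P_w)+\varphi'(t)P_w.$$
This matrix has norm at most one, is continuous in $w$, and is constant for $t\le1/2$. For $t\ge1/2$, we have $|\varphi'-g|\le1$, $|g'|\le2$ and, almost everywhere, $|\varphi''|\le1$. The derivative of $P_w$ in a unit direction has norm at most $1/t\le2$. The derivative of $\nabla\Pi$ in a unit direction thus has norm at most $\max\{2,1\}+2=4$. ∎

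**Lemma C.3.** By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant. Let $f$ be such an extension.

Apply $\chi(t)=\min\{1,(2t-1/2)_+\}$ coordinatewise. The map $f\circ\chi$ is $2\beta$-Lipschitz, and equals $f(v)$ on $v+[-1/4,1/4]^p$ for every $v\in\{0,1\}^p$.

Let $\varrho(t)=4\cos^2(2\pi t)\mathbf 1\{|t|\le1/4\}$, which is a probability density, and put $\Psi=(f\circ\chi)*\varrho^{\otimes p}$. Then $\Psi$ is $2\beta$-Lipschitz and agrees with $f$ on $\{0,1\}^p$.

Under $\varrho^{\otimes p}$, the coordinate scores $\varrho'/\varrho$ are independent and centered, with variance $16\pi^2$. By Cauchy–Schwarz, $\int|\langle u,\nabla\varrho^{\otimes p}\rangle|\le4\pi\|u\|$ for every $u$. Since $\nabla\Psi=\nabla(f\circ\chi)*\varrho^{\otimes p}$,
$$\|\nabla\Psi(w)-\nabla\Psi(w')\|\le2\beta\,\big\|\varrho^{\otimes p}(w-\cdot)-\varrho^{\otimes p}(w'-\cdot)\big\|_{L^1}\le8\pi\beta\|w-w'\|.\qquad∎$$
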